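# The Optimal Parallel Complexity of Multilevel Monte Carlo in Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel Monte Carlo (MLMC) makes stochastic gradients cheaper, but each step of stochastic gradient descent (SGD) still waits for the finest simulation. Ishikawa's delayed MLMC shortens the wait by reusing old gradients. With finest level $K$ and $T$ iterations, its non-convex convergence guarantee loses a factor $K\log T$. We give a predictor–corrector estimator that recovers the rate of standard MLMC under the same assumptions, and we prove that its parallel complexity is optimal up to a constant factor among randomized asynchronous algorithms. In the critical case, where the simulation cost grows as fast as the smoothness constants decay, the optimal parallel time to reach gradient norm $\varepsilon$ is of order $\varepsilon^{-2}\sqrt{\log K}$, plus the time of one finest simulation. The previous bound was $\varepsilon^{-2}K^2\log T$.

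## 1 Introduction

We consider SGD for objectives defined by sequential simulations, such as discretized stochastic differential equations (SDEs). The MLMC method [8, 9] spends most of its samples on coarse discretizations, which reduces the total cost of SGD [10, 11]. Ishikawa [12] pointed out that this saving matters little on a highly parallel machine, where the duration of an iteration is set by its longest simulation.

The remedy in [12] is delayed MLMC, which refreshes fine levels only occasionally. For levels $0,\dots,K$, the main theorem of that paper bounds the mean squared gradient norm by $O((\log T/T+M/N)K)$, where $M/N$ is the sampling variance. It leaves open how much of this loss is necessary, and how short the parallel running time can be.

We answer both questions. Our estimator starts each simulation ahead of time at a predicted iterate, and corrects it with an earlier prediction error. It attains the rate $O(1/T+M/N)$, and we prove a matching lower bound on its parallel complexity for all cost and smoothness exponents. The delicate case is that of equal exponents, which is also the case in the experiments of [12]. There the optimal time per iteration is of order $\sqrt{\log K}$.

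We briefly place these results among earlier ones. To our knowledge, [12] has the best previous guarantee on parallel complexity in this setting. The analyses in [10, 11] and the recent convex results of Paing and Jacot [14] concern total cost. For a single level, Carmon et al. [4] proved that gradient descent is optimal, and Zhou et al. [21] extended this to polynomially many parallel queries. Those arguments give the part of our lower bound that involves one level at a time. The factor $\sqrt{\log K}$ requires a new construction in which many levels act together. Prediction of iterates [13] and correction by past prediction errors [15, 16] are established ideas. What is new in our upper bound is the estimate for their combination over many delay scales. Appendix A gives further attributions.

## 2 Background on the Multilevel Monte Carlo Method

We use the setting of [12], writing $K$ for its $\ell_{\max}$. Let $\hat F_\ell(x,\xi)$, $\ell=0,\dots,K$, be simulations of increasing accuracy with means $F_\ell(x)$, where $x\in\mathbb R^m$. Put $\hat f_\ell=\hat F_\ell-\hat F_{\ell-1}$ and $f_\ell=F_\ell-F_{\ell-1}$, with $\hat F_{-1}=F_{-1}=0$. The objective is
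$$F=F_K=\sum_{\ell=0}^K f_\ell,\qquad F(x_0)-\inf F\le\Gamma .$$
The three assumptions involve exponents $b,c,d>0$.

**Assumption 1 (Cost).** One sample of $\nabla\hat f_\ell(x,\xi)$ occupies one processor for time $C_\ell=2^{c\ell}$.

The *complexity* of an algorithm is its total simulation time. Its *parallel complexity* is the elapsed time when simulations may run concurrently. As in [12], averaging and parameter updates are not charged.

**Assumption 2 (Variance).** The sample $\nabla\hat f_\ell(x,\xi)$ has mean $\nabla f_\ell(x)$, and
$$\mathbb E\|\nabla\hat f_\ell(x,\xi)-\nabla f_\ell(x)\|^2\le 2^{-b\ell}M .$$

**Assumption 3 (Smoothness).** The gradient $\nabla f_\ell$ is Lipschitz with constant $L_\ell=2^{-d\ell}L$.

In particular, $\nabla F$ is Lipschitz with constant $L'=L/(1-2^{-d})$.

Standard MLMC averages $N_\ell$ independent samples at each level and adds the averages. Its variance is at most
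$$M'=\sum_{\ell=0}^K 2^{-b\ell}M/N_\ell .$$
If $b>c$, as assumed in [12], the allocation $N_\ell=\lceil N2^{-(b+c)\ell/2}\rceil$ gives $M'=O(M/N)$ at complexity $O(N+2^{cK})$. Every iteration then takes parallel time $2^{cK}$.

Delayed MLMC recomputes level $\ell$ every $\lfloor 2^{d\ell}\rfloor$ iterations. Its average parallel time per iteration is of order $\sum_\ell 2^{(c-d)\ell}=\kappa_0\nu$, where
$$\kappa_0=\max_{0\le\ell\le K}2^{(c-d)\ell},\qquad \nu=\sum_{\ell=0}^K2^{-|c-d|\ell}.$$
We will show that the optimal quantity is
$$\kappa=\kappa_0\sqrt{\log_2(1+\nu)} . \tag{1}$$
For fixed $c$ and $d$, it has order $1$ if $c<d$, order $\sqrt{\log(K+2)}$ if $c=d$, and order $2^{(c-d)K}$ if $c>d$.

## 3 Predictor–Corrector Multilevel Monte Carlo for SGD

We want to complete one iteration per $\kappa$ units of time. A level-$\ell$ simulation must then start
$$p_\ell=\lfloor C_\ell/\kappa\rfloor$$
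iterations before it is used. Set $x_t=x_0$ for $t<0$, and predict $x_t$ by linear extrapolation:
$$\tilde x_{\ell,t}=2x_{t-p_\ell}-x_{t-2p_\ell}.$$
We approximate $\nabla f_\ell(x_t)$ by
$$H_{\ell,t}=\underbrace{\nabla f_\ell(\tilde x_{\ell,t})}_{\text{predictor}}+\underbrace{\nabla f_\ell(x_{t-p_\ell})-\nabla f_\ell(\tilde x_{\ell,t-p_\ell})}_{\text{corrector}} . \tag{2}$$
All three points are known as soon as $x_{t-p_\ell}$ is known. Let $\hat H_{\ell,t}$ be obtained from (2) by replacing each gradient with an average of $N_\ell$ fresh independent samples.

To save work, we also reuse gradients as in [12], with the periods
$$u_\ell=\left\lceil\frac{2^{d\ell}}{\min\{(\ell+1)^2,\,K+1\}}\right\rceil,\qquad \tau_\ell(t)=u_\ell\lfloor t/u_\ell\rfloor .$$
A *job* is a pair $(\ell,s)$ such that $0\le s<T$ and $u_\ell$ divides $s$. It computes $\hat H_{\ell,s}$, running all its samples concurrently.

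> **Algorithm 1: SGD with predictor–corrector MLMC**
>
> Initialize $x_0$ and launch all jobs $(\ell,s)$ with $s<p_\ell$.
>
> For $t=0,\dots,T-1$:
> 1. Launch all jobs of the form $(\ell,t+p_\ell)$.
> 2. Wait for all jobs of the form $(\ell,t)$.
> 3. Set $\hat g_t=\sum_{\ell=0}^K\hat H_{\ell,\tau_\ell(t)}$ and $x_{t+1}=x_t-\alpha\hat g_t$.

Informally, the predictor makes the error at level $\ell$ depend on how much the trajectory bends over $p_\ell$ steps, and a trajectory cannot bend much at all scales at once. The corrector suppresses the slowly varying part of that error, so errors from distant levels are almost orthogonal in time.

## 4 Theoretical Guarantee

Our first theorem shows that Algorithm 1 has the convergence rate of standard MLMC. It is proved in Appendix B.

**Theorem 1 (Predictor–Corrector MLMC for Non-Convex Functions).** *Under Assumptions 1–3, run Algorithm 1 with any batch sizes $N_\ell\ge1$ and step size*
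$$0<\alpha\le\min\left\{\frac1{2L'},\ \frac1{80\lceil 2/c\rceil L}\right\}.$$
*Then, for every $T\ge1$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x_t)\|^2\le\frac{2\Gamma}{\alpha T}+6M' . \tag{3}$$
*The parallel complexity is at most $2^{cK}+\kappa T$. The complexity is at most three times that of standard MLMC with the same batch sizes.*

*Moreover, if $N_\ell=\lceil N2^{-a\ell}\rceil$ with $c-d<a<b$, then $M'=O(M/N)$ and the complexity is*
$$O\Big(NT+(K+1)\kappa_0\nu\,T+\sum_\ell N_\ell C_\ell\Big), \tag{4}$$
*with constants depending only on $a,b,c,d$.*

The admissible step size depends on neither $K$ nor $T$. The last two terms of (4) come from rounding the batch sizes and from initialization. A valid exponent $a$ exists whenever $b+d>c$, which is weaker than the condition $b>c$ of [12].

Now let $\varepsilon^2\le L\Gamma/10$. Take the largest admissible $\alpha$, $T=\lceil4\Gamma/(\alpha\varepsilon^2)\rceil$, and batches with $M'\le\varepsilon^2/12$. A uniformly chosen iterate $\hat x$ then satisfies $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$, and the parallel time is $O(2^{cK}+\kappa L\Gamma/\varepsilon^2)$.

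To show that this is optimal, we allow a very general algorithm. A *parallel algorithm* in dimension $m$ has a random seed and may launch any number of queries $(\ell,x)$ at any time $\theta\ge0$. At time $\theta+C_\ell$ it receives the exact values and gradients of $F_0,\dots,F_\ell$ at $x$. Its actions up to any time are measurable functions of the seed and the answers received by then. Its total number of queries is at most $Q(m)$, where $\log Q(m)=o(m)$. This last condition serves to exclude exhaustive search. Algorithm 1 uses a number of queries that does not depend on $m$.

**Theorem 2 (Matching Lower Bound).** *For every $c>0$ there is a constant $A_c$ with the following property. Let $d,L,\Gamma>0$, $K\ge0$ and $0<\varepsilon^2\le L\Gamma/10$. Suppose a parallel algorithm always returns a point $\hat x$ by time $\mathcal T$. Suppose also that $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$ for every problem, in every dimension, that satisfies Assumption 3 and $F(0)-\inf F\le\Gamma$. Then*
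$$\mathcal T\ge\frac1{A_c}\left(2^{cK}+\kappa\frac{L\Gamma}{\varepsilon^2}\right).$$

The proof is in Appendix C. Its hard problems are noiseless, so they satisfy Assumption 2 for all $b$ and $M$. The dimension-free minimax parallel complexity is therefore
$$\Theta\left(2^{cK}+\kappa\,\frac{L\Gamma}{\varepsilon^2}\right).$$
The constants depend only on $c$ and a positive lower bound for $d$. Thus (1) also describes the transition near $c=d$. Table 1 compares the methods.

| | Convergence rate | Time, $c<d$ | Time, $c=d$ | Time, $c>d$ |
|---|---|---|---|---|
| MLMC | $\frac1T+\frac MN$ | $2^{cK}$ | $2^{cK}$ | $2^{cK}$ |
| Delayed MLMC [12] | $\left(\frac{\log T}T+\frac MN\right)K$ | $K\log T$ | $K^2\log T$ | $2^{(c-d)K}K\log T$ |
| Theorem 1 | $\frac1T+\frac MN$ | $1$ | $\sqrt{\log K}$ | $2^{(c-d)K}$ |
| Theorem 2 (lower bound) | | $1$ | $\sqrt{\log K}$ | $2^{(c-d)K}$ |

*Table 1: Orders of the bounds for $K\ge2$. "Time" is the parallel time to reach accuracy $\varepsilon$, in units of $L\Gamma/\varepsilon^2$ and without the additive term $2^{cK}$. For $b>c$ and $N\ge2^{cK}$, all three methods have complexity $O(NT)$.*

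Algorithm 1 lets fine simulations overlap with later iterations, whereas delayed MLMC waits for them. Our guarantee improves on [12] even without this overlap. At each iteration $t$ divisible by $p_\ell+1$, one can launch all jobs $(\ell,s)$ with $t\le s\le t+p_\ell$ and wait for them. The iterates are unchanged, and the elapsed time is at most $\sum_\ell C_\ell+(K+1)\kappa T$. For $c=d$, the entry in Table 1 would be $K\sqrt{\log K}$.

## 5 Example

The deep hedging experiment in [12] uses $c=d=1$ and $b=1.8$. Take these exponents and $K=\lceil\log_2(1/\varepsilon)\rceil$, the natural choice when the discretization bias is of order $2^{-K}$. With $L,\Gamma,M$ fixed, the parallel time guarantees of standard MLMC, delayed MLMC and Algorithm 1 are, respectively,
$$O(\varepsilon^{-3}),\qquad O\big(\varepsilon^{-2}\log^3(1/\varepsilon)\big),\qquad O\big(\varepsilon^{-2}\sqrt{\log\log(1/\varepsilon)}\big).$$
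By (4), Algorithm 1 has complexity $O(\varepsilon^{-4})$. This remains true for $b=1$, the exponent typical of the Euler scheme, on taking $a=1/2$.

These are comparisons of worst-case guarantees. We have not run experiments or optimized the constants, and we make no claim about practical speed at small $K$.

## 6 Conclusions

We determined the parallel complexity of smooth non-convex multilevel optimization up to a constant factor. Predicting the iterates and correcting the resulting errors removes the loss in the convergence rate of delayed MLMC. In the critical case a factor $\sqrt{\log K}$ remains in the running time, and no algorithm can avoid it under Assumptions 1–3. Our hard problems do not come from SDE solvers, so additional structure might allow further gains.

## References

1. Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
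2. N. Baumgarten. Optimized multilevel sampling methods under resource constraints. arXiv:2608.25958, 2026.
3. D. Blatt, A. O. Hero, H. Gauchman. A convergent incremental gradient method with a constant step size. *SIAM J. Optim.*, 2007.
4. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
5. T. Chen, G. B. Giannakis, T. Sun, W. Yin. LAG: Lazily aggregated gradient for communication-efficient distributed learning. *NeurIPS*, 2018.
6. M. Gürbüzbalaban, A. Ozdaglar, P. Parrilo. On the convergence rate of incremental aggregated gradient algorithms. *SIAM J. Optim.*, 2017.
7. M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, W. U. Bajwa. DREAM: Delay-resistant acceleration with momentum. arXiv:2610.37444, 2026.
8. M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
9. S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.
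10. Y. Hu, X. Chen, N. He. On the bias-variance-cost tradeoff of stochastic optimization. *NeurIPS*, 2021.
11. Y. Hu, J. Wang, X. Chen, N. He. Multi-level Monte-Carlo gradient methods for stochastic optimization with biased oracles. arXiv:2408.11084, 2024.
12. K. Ishikawa. On the parallel complexity of multilevel Monte Carlo in stochastic gradient descent. arXiv:2310.02402, 2023.
13. A. Kosson, V. Chiley, A. Venigalla, J. Hestness, U. Köster. Pipelined backpropagation at scale: Training large models without batches. *MLSys*, 2021.
14. A. Paing, A. Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418, 2026.
15. L. D. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Math. Notes*, 1980.
16. A. Rakhlin, K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.
17. E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton, 1970.
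18. S. U. Stich, S. P. Karimireddy. The error-feedback framework: SGD with delayed gradients. *JMLR*, 2020.
19. A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*, 2023.
20. B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.
21. H. Zhou, A. Han, A. Takeda, M. Sugiyama. The adaptive complexity of finding a stationary point. *COLT*, 2025.

## Appendix A: A Review of Related Techniques

Reusing component gradients is the principle of incremental aggregated gradient methods [3, 6]. Refreshing smoother components less often appears in [5] and, for MLMC, in [12]. Multilevel SGD under limited parallel resources is studied in [2].

Our predictor is a form of the linear weight prediction of Kosson et al. [13], who also combine it with a gradient-side compensation and analyze convex quadratics. Our corrector follows optimistic gradient methods [15, 16] and is related to error feedback [18]. Frequency-domain arguments for delayed gradients also appear in [7]. Lemma 4 below is a discrete form of the classical square function estimate for second differences; see [17].

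Oracle models with delays or computation times are developed in [19, 20]. Monotone chains, random embeddings and bounded projections of queries are standard tools for non-convex lower bounds [1, 4, 21]. Lemmas 7 and 8 adapt them to our model. The main new steps of this paper are Lemmas 5 and 9.

## Appendix B: Theoretical Analysis of the Upper Bound

We start with a standard descent argument, stated for a bias that is controlled only after summing over time.

**Lemma 3 (SGD with a Biased Gradient).** *Let $x_{t+1}=x_t-\alpha\hat g_t$, where $\hat g_t=\nabla F(x_t)-R_t+Z_t$ and*
$$\sum_{t=0}^{T-1}\|R_t\|^2\le\Lambda^2\sum_{t=0}^{T-1}\|x_{t+1}-x_t\|^2 .$$
*If $\alpha\le1/(2\max\{L',\Lambda\})$, then*
$$\sum_{t=0}^{T-1}\|\nabla F(x_t)\|^2\le\frac{2\Gamma}\alpha+2\sum_{t=0}^{T-1}\|Z_t\|^2 .$$

*Proof.* Smoothness and the polarization identity give
$$F(x_{t+1})\le F(x_t)-\frac\alpha2\|\nabla F(x_t)\|^2-\frac\alpha2(1-\alpha L')\|\hat g_t\|^2+\frac\alpha2\|Z_t-R_t\|^2 .$$
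Summing over $t$, we obtain
$$\sum_t\|\nabla F(x_t)\|^2\le\frac{2\Gamma}\alpha-(1-\alpha L'-2\alpha^2\Lambda^2)\sum_t\|\hat g_t\|^2+2\sum_t\|Z_t\|^2 .$$
The factor in parentheses is nonnegative. ∎

It remains to bound the bias with $\Lambda=O(L)$. The next three lemmas are deterministic. They hold for any sequence $(x_t)_{t\in\mathbb Z}$ that is constant for $t\le0$ and for $t\ge T$.

For a vector sequence $e$, write $(\partial e)_t=e_t-e_{t-1}$ and $\|e\|_2^2=\sum_{t\in\mathbb Z}\|e_t\|^2$. If $e$ has finite support, let $\mathcal Fe(\omega)=\sum_te_t\mathrm e^{\mathrm it\omega}$. Parseval's identity reads $\|e\|_2^2=\frac1{2\pi}\int_0^{2\pi}\|\mathcal Fe(\omega)\|^2\,\mathrm d\omega$.

The prediction errors
$$e_{\ell,t}=\nabla f_\ell(x_t)-\nabla f_\ell(\tilde x_{\ell,t})$$
have finite support. They vanish if $p_\ell=0$, so in Lemmas 4 and 5 we may restrict all sums to levels with $p_\ell\ge1$.

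Put $\mu=\lceil2/c\rceil$ and $\lambda=L/\sqrt{\log_2(1+\nu)}$. Since $L_\ell p_\ell\le\lambda\,2^{(c-d)\ell}/\kappa_0$, we have
$$\max_\ell L_\ell p_\ell\le\lambda,\qquad\sum_\ell(L_\ell p_\ell)^2\le\nu\lambda^2 . \tag{5}$$
For $\omega\in(0,2\pi)$, let $\sigma_\ell=p_\ell|1-\mathrm e^{\mathrm i\omega}|$. Then
$$|1-\mathrm e^{\mathrm ip_\ell\omega}|\le\min\{2,\sigma_\ell\}. \tag{6}$$
If $p_\ell\in[r,2r)$ for some $r>0$, then $2^{c\ell}/\kappa\in[r,4r)$, which holds for at most $\mu$ levels. Hence, for each $\omega$,
$$\text{every interval }[r,2r)\text{ with }r>0\text{ contains }\sigma_\ell\text{ for at most }\mu\text{ levels.} \tag{7}$$

**Lemma 4 (Error of the Predictor).** $\sum_\ell\|e_\ell\|_2^2\le11\mu\lambda^2\|\partial x\|_2^2$.

*Proof.* We have $\|e_{\ell,t}\|\le L_\ell\|x_t-2x_{t-p_\ell}+x_{t-2p_\ell}\|$. This second difference has Fourier transform
$$\frac{(1-\mathrm e^{\mathrm ip_\ell\omega})^2}{1-\mathrm e^{\mathrm i\omega}}\,\mathcal F(\partial x)(\omega).$$
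By (6), the multiplier has modulus at most $p_\ell\min\{\sigma_\ell,4/\sigma_\ell\}$. Splitting at $\sigma_\ell=2$ and using (7), we get
$$\sum_\ell\min\{\sigma_\ell^2,16/\sigma_\ell^2\}\le2\mu\sum_{i\ge0}4^{1-i}\le11\mu .$$
Parseval's identity and (5) finish the proof. ∎

Adding these errors by the triangle inequality could cost a factor $\sqrt K$. The corrector reduces that factor to $O(\sqrt{\log_2(1+\nu)})$, which our choice of $\kappa$ absorbs.

**Lemma 5 (Error after Correction).** *Let $E_t=\sum_\ell(e_{\ell,t}-e_{\ell,t-p_\ell})$. Then $\|E\|_2\le19\mu L\|\partial x\|_2$.*

*Proof.* We have $\mathcal FE=\sum_\ell(1-\mathrm e^{\mathrm ip_\ell\omega})\mathcal Fe_\ell$. By (6) and the Cauchy–Schwarz inequality with weights $1+\sigma_\ell^2/\nu$,
$$\|\mathcal FE\|^2\le\left(\sum_\ell\frac{\min\{4,\sigma_\ell^2\}}{1+\sigma_\ell^2/\nu}\right)\left(\sum_\ell\Big(1+\frac{\sigma_\ell^2}\nu\Big)\|\mathcal Fe_\ell\|^2\right). \tag{8}$$
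We bound the first factor using (7).

- Levels with $\sigma_\ell<1$ contribute at most $\sum\sigma_\ell^2\le4\mu/3$.
- Levels with $1\le\sigma_\ell<\sqrt\nu$ contribute at most $4\mu\lceil\frac12\log_2\nu\rceil$.
- Levels with $\sigma_\ell\ge\sqrt\nu$ contribute at most $\sum4\nu/\sigma_\ell^2\le16\mu/3$.

So the first factor is at most $\mu(11+2\log_2\nu)\le13\mu\log_2(1+\nu)$, uniformly in $\omega$.

The average of the second factor over $\omega$ equals
$$\sum_\ell\|e_\ell\|_2^2+\frac1\nu\sum_\ell p_\ell^2\|\partial e_\ell\|_2^2 .$$
Since $\|\partial\tilde x_\ell\|_2\le3\|\partial x\|_2$, Assumption 3 gives $\|\partial e_\ell\|_2\le4L_\ell\|\partial x\|_2$. By Lemma 4 and (5), this average is at most $(11\mu+16)\lambda^2\|\partial x\|_2^2\le27\mu\lambda^2\|\partial x\|_2^2$.

Integrating (8) now gives $\|E\|_2^2\le351\mu^2L^2\|\partial x\|_2^2$, and $351<19^2$. ∎

Next we include the error caused by reusing gradients.

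**Lemma 6 (Total Bias).** *Let $R_t=\nabla F(x_t)-\sum_{\ell=0}^KH_{\ell,\tau_\ell(t)}$. Then $\|R\|_2\le40\mu L\|\partial x\|_2$.*

*Proof.* By (2),
$$R_t=E_t+\sum_{\ell=0}^K(H_{\ell,t}-H_{\ell,\tau_\ell(t)}).$$
We have $\|\partial H_\ell\|_2\le(3+1+3)L_\ell\|\partial x\|_2$ and
$$\|H_{\ell,t}-H_{\ell,\tau_\ell(t)}\|\le\sum_{i=0}^{u_\ell-2}\|(\partial H_\ell)_{t-i}\| .$$
Therefore $\|R-E\|_2\le7\sum_\ell L_\ell(u_\ell-1)\|\partial x\|_2$. The definition of $u_\ell$ gives
$$\sum_\ell L_\ell(u_\ell-1)\le L\sum_{\ell=0}^K\Big(\frac1{(\ell+1)^2}+\frac1{K+1}\Big)\le3L .$$
Together with Lemma 5, this yields $\|R\|_2\le(19\mu+21)L\|\partial x\|_2$. ∎

**Proof of Theorem 1.**

*Convergence.* Extend the iterates by $x_t=x_T$ for $t>T$. This does not change $R_t$ for $t<T$. By Lemma 6, Lemma 3 applies on every sample path with $\Lambda=40\mu L$ and
$$Z_t=\sum_\ell\big(\hat H_{\ell,\tau_\ell(t)}-H_{\ell,\tau_\ell(t)}\big).$$
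Order the jobs $(\ell,s)$ first by $s$ and then by $\ell$. The query points of a job depend only on the samples of earlier jobs. Conditionally on those samples, $\hat H_{\ell,s}-H_{\ell,s}$ has mean zero and second moment at most $3\cdot2^{-b\ell}M/N_\ell$. The errors of distinct jobs are thus orthogonal in $L^2$, so $\mathbb E\|Z_t\|^2\le3M'$. This proves (3).

*Parallel complexity.* We show by induction that $x_t$ is available by time $C_K+\kappa t$. A job $(\ell,t)$ with $t<p_\ell$ starts at time $0$ and ends by time $C_K$. Any other job $(\ell,t)$ starts by time $C_K+\kappa(t-p_\ell)$ and lasts $C_\ell<\kappa(p_\ell+1)$. Hence $x_{t+1}$ is available by time $C_K+\kappa(t+1)$.

*Complexity.* The total is $3\sum_\ell N_\ell C_\ell\lceil T/u_\ell\rceil\le3T\sum_\ell N_\ell C_\ell$. For $N_\ell=\lceil N2^{-a\ell}\rceil$, it is also at most
$$3\sum_\ell N_\ell C_\ell+3NT\sum_\ell(\ell+1)^22^{(c-d-a)\ell}+3T(K+1)\sum_\ell2^{(c-d)\ell}.$$
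This gives (4), because $a>c-d$. Finally, $M'\le\frac MN\sum_\ell2^{(a-b)\ell}=O(M/N)$, because $a<b$. ∎

## Appendix C: Theoretical Analysis of the Lower Bound

Call a parallel algorithm *successful* if it has the accuracy required in Theorem 2. Throughout, $A$ denotes a sufficiently large absolute constant. The auxiliary notation of Appendix B is no longer in use.

Fix five smooth functions on $\mathbb R$, each with bounded first and second derivatives.

- **Switch $\psi$:** $\psi=0$ on $(-\infty,\frac14]$, $\psi=1$ on $[\frac12,\infty)$, and $0\le\psi'\le5$.
- **Saturation $\varphi$:** $\varphi$ is odd, $\varphi(r)=r$ on $[-1,1]$, $\varphi$ is constant on $[2,\infty)$, and $0\le\varphi'\le1$.
- **Bump $\chi$:** $0\le\chi\le1$, $\chi=1$ on $[-1,2]$, $\chi=0$ outside $(-2,3)$, and $|\chi'|\le5$.
- **Slope $\vartheta$:** $\vartheta=0$ on $[-\frac18,\frac18]$ and $0\le\vartheta'\le1$. Also $\vartheta'=1$ on $(-\infty,-1]\cup[\frac14,\frac12]$, and $\vartheta'=0$ on $[1,\infty)$.
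- **Wall $W$:** $W$ is even and convex, $W=0$ on $[-1,1]$, and $W'=1$ on $[2,\infty)$.

Note that $|\varphi(r)|\le\min\{|r|,2\}$, that $\vartheta\le1$, and that $\vartheta'+\varphi'\ge1$ on $(-\infty,1]$.

### C.1 Hiding Coordinates

Let $\mathcal A$ be a finite set of coordinates. Give each $i\in\mathcal A$ a *release time* $\operatorname{rel}(i)>0$, and fix a threshold $\delta_0>0$. Coordinate $i$ is *hidden at time $\theta$* if $\operatorname{rel}(i)>\theta$. Let $O_\theta\subset\mathbb R^{\mathcal A}$ be the open set on which every coordinate hidden at time $\theta$ has absolute value less than $\delta_0$. Let $\Pi_\theta$ set those coordinates to zero.

**Lemma 7 (Random Embedding).** *Let $h_0,\dots,h_K:\mathbb R^{\mathcal A}\to\mathbb R$ have bounded gradients, and let $h=\sum_\ell h_\ell$. Suppose that:*

- *(H1) $\nabla h_\ell$ is $L_\ell/2$-Lipschitz for every $\ell$, and $h(0)-\inf h\le\Gamma$.*
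- *(H2) For all $\ell$ and $\theta\ge0$, the restriction of $h_\ell$ to $O_\theta$ depends only on coordinates released by time $\theta+C_\ell$.*
- *(H3) For some $\eta\in(0,L/4]$, we have $\|\nabla h(\zeta)+\eta\zeta\|\ge2\varepsilon$ for all $\zeta\in O_{\mathcal T}$.*

*Then no parallel algorithm that stops by time $\mathcal T$ is successful.*

*Proof.* Let $m=m'|\mathcal A|$. Let $U$ be a matrix with columns $U_i\in\mathbb R^m$, $i\in\mathcal A$, supported on disjoint blocks of $m'$ entries. These entries are independent and uniform on $\{\pm1/\sqrt{m'}\}$, so the columns are orthonormal.

For $R>0$, put $\rho(x)=R\varphi(\|x\|/R)\,x/\|x\|$ and $\rho(0)=0$. This map is the identity on the ball of radius $R$, and $\|\rho\|\le2R$. It is $1$-Lipschitz, since its Jacobian is symmetric with eigenvalues $\varphi'(r)$ and $\varphi(r)/r$, where $r=\|x\|/R$. Its second derivative has norm at most $A/R$ in every dimension, because $\varphi(r)/r$ is constant for $r\le1$ and proportional to $1/r$ for $r\ge2$. Define
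$$f_\ell(x)=h_\ell(U^\top\rho(x))+\mathbf 1_{\{\ell=0\}}\frac\eta2\|x\|^2 .$$
Choose $R$, independently of $m$, so large that
$$A\sup\|\nabla h_\ell\|/R\le L_\ell/4\ \text{ for all }\ell,\qquad \eta R\ge\sup\|\nabla h\|+2\varepsilon .$$
Then Assumption 3 holds and $F(0)-\inf F\le\Gamma$.

If $\|x\|\ge R$, the quadratic term gives $\|\nabla F(x)\|\ge2\varepsilon$. If $\|x\|<R$, then $U^\top\nabla F(x)=\nabla h(\zeta)+\eta\zeta$ with $\zeta=U^\top x$. Hence
$$U^\top\rho(x)\in O_{\mathcal T}\ \Longrightarrow\ \|\nabla F(x)\|\ge2\varepsilon . \tag{9}$$

Consider an *ideal run* of the algorithm, in which a query launched at time $\theta$ is answered with every $h_\ell$ replaced by $h_\ell\circ\Pi_{\theta+C_\ell}$. We cut this run off if it exceeds time $\mathcal T$ or $Q(m)$ queries. An ideal answer depends only on its query and on the columns released by its arrival time. Every answer takes time at least $1$. By induction over time, the ideal run before time $\operatorname{rel}(i)$ is therefore independent of $U_i$.

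By Hoeffding's inequality, each point $x$ queried or returned before time $\operatorname{rel}(i)$ satisfies $|\langle U_i,\rho(x)\rangle|<\delta_0$, except with probability $2\exp(-m'\delta_0^2/(8R^2))$. There are at most $|\mathcal A|(Q(m)+1)$ pairs of a coordinate and a point. For large $m'$, all these inequalities hold together with probability at least $1/2$.

On that event, a point queried or returned at time $\theta$ satisfies $U^\top\rho(x)\in O_\theta$. By (H2), $h_\ell=h_\ell\circ\Pi_{\theta+C_\ell}$ on this open set. All ideal answers are thus correct, and the true run coincides with the ideal run. By (9), $\|\nabla F(\hat x)\|\ge2\varepsilon$ on this event. Averaging over $U$ shows that $\mathbb E\|\nabla F(\hat x)\|^2\ge2\varepsilon^2$ for some fixed $U$. ∎

### C.2 Bounds from a Single Level

In the constructions below, every $h_\ell$ that is not specified is zero.

**Lemma 8 (Single-Level Bounds).** *Let $\varepsilon^2\le L\Gamma/10$. Every successful algorithm has $\mathcal T\ge C_K$ and $\mathcal T\ge\kappa_0L\Gamma/(320A\varepsilon^2)$.*

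*Proof.* For the first bound, use one coordinate $\zeta$ with release time $C_K$, and let $\delta_0=\varepsilon/(3L)$. Assign $-3\varepsilon\zeta$ to level $K$. Assign to level $0$ the function that vanishes at $0$ and has derivative $\min\{3\varepsilon,\frac L2(\zeta-\delta_0)_+\}$. If $K=0$, add the two.

Then $h(0)-\inf h=10\varepsilon^2/L\le\Gamma$, and (H1) and (H2) hold. If $\mathcal T<C_K$, then $h'=-3\varepsilon$ on $O_{\mathcal T}$, so (H3) holds with $\eta=L/4$. Lemma 7 gives $\mathcal T\ge C_K$.

For the second bound, choose $\ell$ with $L_\ell C_\ell=\kappa_0L$. With $y_0=1$, let
$$g(y)=-\sum_{t=1}^n\big[\vartheta(y_t)+\psi(y_{t-1})(2+\varphi(y_t))\big].$$
Its Hessian is tridiagonal and has norm at most $A$. Also $g(0)-\inf g\le5n$. If $y_n<1/2$, the first $t$ with $y_t<1/2$ has $\partial g/\partial y_t\le-1$. In that case $\|\nabla g(y)+\eta y\|\ge1/2$ for all $\eta\in(0,1]$. Finally, on the set where $|y_t|<1/8$ for all $t>t_0$, the function $g$ depends only on $y_1,\dots,y_{t_0+1}$.

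Set $h_\ell(\zeta)=4\varepsilon\sigma g(\zeta/\sigma)$, where
$$\sigma=\frac{8A\varepsilon}{L_\ell},\qquad n=\Big\lfloor\frac\Gamma{20\varepsilon\sigma}\Big\rfloor,\qquad\delta_0=\frac\sigma8,\qquad\operatorname{rel}(t)=tC_\ell .$$
Then (H1)–(H3) hold whenever $\mathcal T<nC_\ell$. Therefore
$$\mathcal T\ge nC_\ell\ge\frac{\kappa_0L\Gamma}{160A\varepsilon^2}-C_K .$$
Adding $\mathcal T\ge C_K$ proves the claim. ∎

### C.3 A Construction with Many Levels

We first describe the idea informally. A chain $y_1,\dots,y_n$ records progress, and each link opens once one of its *keys* has been turned. As the chain advances, it pulls along a *clock* and one slowly moving *track* for each time scale. A level pushes on the current key only when the clock and its own track are in position. The track changes direction at that level's time scale, which prevents the level from being queried far ahead.

The scales are grouped into windows of $w$ consecutive scales, and all levels in a window push on the same key. Their forces add linearly, while their tracks move in orthogonal directions. This gains a factor $\sqrt w$. Smoothness limits $w$ to about the logarithm of the number of scales.

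**Parameters.** Fix integers $q\ge2$ and $w\ge1$, and put
$$J=q^{2w},\qquad k=wJ,\qquad s_j=q^j,\qquad S=s_k,\qquad\beta=k^{-1/2},\qquad\delta=10^{-4}\beta .$$
For $0\le j<k$, let $r_j=\beta s_j$, and let $j^-=w\lfloor j/w\rfloor$ be the first scale in the window of $j$. Since $\beta\le q^{-w}$,
$$\beta\le r_j\le s_{j^-}. \tag{10}$$
Let $n$ be a positive multiple of $S$. For $0\le j\le k$, let $\mathcal I_j$ be the partition of $\{1,\dots,n\}$ into consecutive intervals of length $s_j$. We call the members of $\mathcal I_k$ *blocks*.

**Coordinates.** We take the threshold $\delta_0=\delta/4$ and the following coordinates.

| Coordinate | Index set | Release time |
|---|---|---|
| chain $y_t$ | $1\le t\le n$ | $t/2$ |
| track or clock $v_I$ | $I\in\mathcal I_0\cup\mathcal I_1\cup\dots\cup\mathcal I_k$ | $(\min I)/2$ |
| key $z_P$ | $P\in\mathcal I_0\cup\mathcal I_w\cup\dots\cup\mathcal I_{(J-1)w}$ | $(\max P)/2$ |

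Each $t$ lies in exactly $J$ key intervals $P$. Let $\beta_I=1$ if $I$ is a block, and $\beta_I=\beta$ otherwise. For each $t$,
$$\sum_{I\ni t}\beta_I^2=2,\qquad\sum_{I\ni t}\beta_I\le2\sqrt k . \tag{11}$$
Define the target positions and the gates by
$$\gamma_I(y)=\beta_I\sum_{t\in I}\psi(y_t),\qquad G_t(z)=1-\prod_{P\ni t}\big(1-\psi(z_P/\delta)\big).$$

**Functions.** With $y_0=1$ and $y_{n+1}=0$, put
$$\begin{aligned}
g_*={}&-\sum_{t=1}^n\Big[\vartheta(y_t)+\big(\psi(y_{t+1})+\psi(y_{t-1})G_t(z)\big)\big(2+\varphi(y_t)\big)\Big]\\
&+2\delta\sum_PW\Big(\frac{z_P}\delta\Big)+2\delta\sum_IW\Big(\frac{v_I-\gamma_I(y)}\delta\Big).
\end{aligned}$$
We call the first line the *chain part*. It is nonincreasing in every $y_t$ and every $z_P$.

Let $0\le j<k$ and $P\in\mathcal I_{j^-}$. Let $B(P)$ be the block containing $P$, and let $o(P)=\min P-\min B(P)$. Let $I_j(P)$ be the interval of $\mathcal I_j$ immediately before the one containing $P$. Put
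$$g_j=-\frac{r_j}{w\sqrt J}\sum_{P\in\mathcal I_{j^-}}\psi\Big(\frac{v_{I_j(P)}}{r_j}\Big)\,\chi\Big(\frac{v_{B(P)}-o(P)}{s_{j^-}}\Big)\,\varphi\Big(\frac{z_P}{r_j}\Big).$$
If $I_j(P)$ does not exist, the factor $\psi$ is replaced by $1$. Finally, let $g=g_*+\sum_{j<k}g_j$. All these functions have bounded gradients.

**Lemma 9 (Properties of the Construction).**

1. *$\nabla g_j$ is $A/(\sqrt w\,s_j)$-Lipschitz, and $\nabla g_*$ is $AS^3$-Lipschitz.*
2. *$g(0)-\inf g\le21n$.*
3. *On $O_\theta$, the function $g_*$ depends only on coordinates released by time $\theta$, and $g_j$ depends only on coordinates released by time $\theta+s_j$.*
4. *If $0<\eta\le\delta/(S+1)$ and $\zeta=(y,v,z)$ has $y_n\le1/4$, then $\|\nabla g(\zeta)+\eta\zeta\|\ge1/10$.*

*Proof of 1.* Call a term of $g_j$ *active* at a point if the argument of $\chi$ lies in $[-2,3]$. Inactive terms vanish near that point. Within a block, the numbers $o(P)/s_{j^-}$ are distinct integers, so at most six terms per block are active. Each coordinate occurs only in terms whose intervals $P$ lie in a single block. It therefore occurs in at most six active terms.

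Each term involves at most three coordinates. By (10), its second partial derivatives are bounded by an absolute constant times
$$\frac{r_j}{w\sqrt J}\cdot\frac1{r_j^2}=\frac1{\sqrt w\,s_j}.$$
The norm of the Hessian is at most its largest absolute row sum, which proves the claim for $g_j$.

Each term of $g_*$ involves at most $S+3$ coordinates, and each coordinate occurs in at most $S+4$ terms. The second partial derivatives of a term are $O(\delta^{-2})=O(k)$. Since $k\le S$, the row sums are $O(S^3)$.

*Proof of 2.* We have $g(0)=0$ and $g_*\ge-9n$. Counting active terms gives $|g_j|\le12s_jn/S$. It remains to use $\sum_{j<k}s_j\le S$.

*Proof of 3.* Work on $O_\theta$. For hidden coordinates we have
$$\psi(y_t)=\vartheta(y_t)=0,\qquad\psi(z_P/\delta)=W(z_P/\delta)=0 .$$
If $y_t$ is hidden, then $\psi(y_{t+1})=0$ and every key $z_P$ with $P\ni t$ is hidden. So $G_t=0$, and the $t$-th term of the chain part vanishes. If $v_I$ is hidden, then every $y_t$ with $t\in I$ is hidden. So $\gamma_I=0$, and the wall term of $v_I$ vanishes. Every other occurrence of a hidden coordinate in $g_*$ is through one of the vanishing expressions displayed above. This proves the claim for $g_*$.

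The term of $g_j$ indexed by $P$ vanishes if $v_{I_j(P)}$ is hidden, since $\delta_0\le r_j/4$. Otherwise, either $\min I_j(P)\le2\theta$ or $I_j(P)$ does not exist. In both cases $\max P\le2\theta+2s_j$. All coordinates in that term are then released by time $\theta+s_j$.

*Proof of 4.* Let $D=\nabla g(\zeta)+\eta\zeta$, and suppose that $\|D\|<1/10$.

*Step 1: the keys are small.* A key $z_P$ occurs in exactly $w$ of the functions $g_j$. Together they contribute at most $1/\sqrt J\le1$ in absolute value to $D_{z_P}$. If $|z_P|>2\delta$, the chain part contributes $0$, the wall contributes $2\operatorname{sign}(z_P)$, and $\eta z_P$ has the same sign. This would give $|D_{z_P}|\ge1$. Hence $|z_P|\le2\delta$ for every $P$.

*Step 2: the tracks and clocks are in position.* By Step 1 and (10), the derivative of a term of $g_j$ in any coordinate $v_I$ has absolute value at most
$$\frac{r_j}{w\sqrt J}\cdot\frac5{r_j}\cdot\frac{2\delta}{r_j}\le\frac{10\delta}{s_j}.$$
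Summing over at most six active terms and over $j$ gives
$$\Big|\frac{\partial}{\partial v_I}\sum_jg_j\Big|\le120\delta . \tag{12}$$
Suppose that $|v_I-\gamma_I|>2\delta$. The wall then contributes $2\operatorname{sign}(v_I-\gamma_I)$ to $D_{v_I}$. The term $\eta(v_I-\gamma_I)$ has the same sign, and $0\le\eta\gamma_I\le\delta$. This would give $|D_{v_I}|\ge2-121\delta>1$. Hence, for every $I$,
$$|v_I-\gamma_I|\le2\delta,\qquad\eta|v_I|\le\delta . \tag{13}$$

*Step 3: no link is partly switched.* Suppose that $y_t\in(\frac14,\frac12)$. Let $\mathbf n$ be the vector with entry $1$ at $y_t$, entries $\beta_I\psi'(y_t)$ at $v_I$ for $I\ni t$, and zeros elsewhere. By (11), $\|\mathbf n\|\le\sqrt{51}<8$.

Every wall term has derivative zero along $\mathbf n$. The chain part has derivative at most $-\vartheta'(y_t)=-1$. By (11)–(13),
$$\langle D,\mathbf n\rangle\le-1+\eta/2+5\cdot2\sqrt k\cdot121\delta<-0.8 .$$
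This contradicts $\|D\|<1/10$. Therefore $\psi(y_t)\in\{0,1\}$ and $\psi'(y_t)=0$ for every $t$.

*Step 4: the chain is stopped at a gate.* Consider any $t$ with $\psi(y_t)=0$, so that $y_t\le1/4$. By Step 3,
$$D_{y_t}\le-\vartheta'(y_t)-\big(\psi(y_{t+1})+\psi(y_{t-1})G_t\big)\varphi'(y_t)+\eta/4 .$$
Since $\vartheta'(y_t)+\varphi'(y_t)\ge1$, we must have $\psi(y_{t+1})+\psi(y_{t-1})G_t<1$. In particular, $\psi(y_{t+1})=0$.

Now let $t$ be the first index with $\psi(y_t)=0$. It exists because $y_n\le1/4$. We conclude that $\psi(y_{t'})=\mathbf 1_{\{t'<t\}}$ for all $t'$, and that $G_t<1$. Consequently $z_P<\delta/2$ for each of the $J$ key intervals $P\ni t$.

*Step 5: all current keys are being pushed.* Fix a key interval $P\ni t$ and one of the $w$ scales $j$ with $P\in\mathcal I_{j^-}$. We evaluate the three factors of $\partial g_j/\partial z_P$.

- If $I_j(P)$ exists, it lies before $t$, so $\gamma_{I_j(P)}=r_j$. By (10) and (13), $v_{I_j(P)}\ge r_j/2$, and the factor $\psi$ equals $1$.
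- We have $\gamma_{B(P)}-o(P)=t-\min P\in[0,s_{j^-}-1]$. By (13), the factor $\chi$ equals $1$.
- We have $|z_P|\le2\delta\le r_j$, so $\varphi'(z_P/r_j)=1$.

Thus $\partial g_j/\partial z_P=-1/(w\sqrt J)$ for all $w$ of these scales. Also $\partial g_*/\partial z_P\le0$, because the chain part is nonincreasing and $z_P<\delta/2$. Hence
$$D_{z_P}\le-\frac1{\sqrt J}+\delta\le-\frac1{2\sqrt J}$$
for $J$ distinct keys. This gives $\|D\|\ge1/2$, a contradiction. ∎

### C.4 Proof of Theorem 2

By Lemma 8, $\mathcal T\ge2^{cK}$. It remains to bound $\mathcal T$ below by a multiple of $\kappa L\Gamma/\varepsilon^2$ that depends only on $c$.

*Choice of levels.* Let $K_0$ be the largest integer in $[0,K]$ with $K_0|c-d|\le1$. Put $\ell_0=0$ if $c\le d$, and $\ell_0=K-K_0$ otherwise. Then
$$L_\ell C_\ell\ge\kappa_0L/2\qquad(\ell_0\le\ell\le\ell_0+K_0). \tag{14}$$
We also have $\nu\le2(K_0+1)$. This is clear if $K_0=K$. Otherwise $(K_0+1)|c-d|>1$, and it follows by summing the series for $\nu$ in groups of $K_0+1$ terms.

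Let $q=2^{\lceil c\rceil}$. Let $w\ge0$ be the largest integer for which $S=q^{wq^{2w}}$ satisfies $S^5\le2^{cK_0}$. Maximality gives $cK_0<5(w+1)q^{2(w+1)}\log_2q$. Hence
$$\log_2(1+\nu)\le A_c'(w+1) \tag{15}$$
for a constant $A_c'$ that depends only on $c$. If $w=0$, then $\kappa\le\sqrt{A_c'}\,\kappa_0$, and Lemma 8 finishes the proof. We may therefore assume $w\ge1$.

Put $C_*=C_{\ell_0+K_0}/S$, so that $C_*\ge S^4C_{\ell_0}$. For $0\le j<k$, let $\ell(j)$ be the smallest level with $C_{\ell(j)}\ge C_*s_j$. Then $\ell_0<\ell(j)\le\ell_0+K_0$ and $C_{\ell(j)}<qC_*s_j$, so these levels are distinct. By (14),
$$L_{\ell(j)}\ge\frac{\kappa_0L}{2qC_*s_j},\qquad L_{\ell_0}\ge\frac{\kappa_0LS^4}{2C_*}. \tag{16}$$

*Scaling.* Let
$$\sigma=\frac{80Aq\,\varepsilon\,C_*}{\kappa_0L\sqrt w},$$
and let $n$ be the largest nonnegative multiple of $S$ with $420\varepsilon\sigma n\le\Gamma$. We claim that
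$$\mathcal T\ge C_*n/2 . \tag{17}$$
This is trivial if $n=0$. Otherwise, take the construction of Section C.3 and set
$$h_{\ell_0}(\zeta)=20\varepsilon\sigma\,g_*(\zeta/\sigma),\qquad h_{\ell(j)}(\zeta)=20\varepsilon\sigma\,g_j(\zeta/\sigma).$$
Multiply its release times by $C_*$ and its threshold $\delta_0$ by $\sigma$.

By Lemma 9(1), the gradients of $h_{\ell(j)}$ and $h_{\ell_0}$ have Lipschitz constants at most
$$\frac{\kappa_0L}{4qC_*s_j}\le\frac{L_{\ell(j)}}2\qquad\text{and}\qquad\frac{\kappa_0L\sqrt w\,S^3}{4qC_*}\le\frac{L_{\ell_0}}2 ,$$
where we used (16) and $\sqrt w\le S$. Lemma 9(2) gives $h(0)-\inf h\le420\varepsilon\sigma n\le\Gamma$. Thus (H1) holds.

Condition (H2) follows from Lemma 9(3), because $C_{\ell(j)}\ge C_*s_j$. If $\mathcal T<C_*n/2$, then $y_n$ is hidden at time $\mathcal T$, and Lemma 9(4) gives (H3) for all sufficiently small $\eta>0$. Lemma 7 therefore proves (17).

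*Conclusion.* By the choice of $n$, and since $C_*S\le C_K$,
$$2\mathcal T\ge C_*n\ge\frac{\kappa_0\sqrt w\,L\Gamma}{33600\,Aq\,\varepsilon^2}-C_K .$$
Add the bound $\mathcal T\ge C_K$, and note that (15) gives $\kappa\le\sqrt{2A_c'}\,\kappa_0\sqrt w$. This yields
$$\mathcal T\ge\frac1{A_c}\left(2^{cK}+\kappa\frac{L\Gamma}{\varepsilon^2}\right)$$
for a constant $A_c$ that depends only on $c$. ∎
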